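# SPARSE RECOVERY IN DISJOINT SUBSPACES VIA PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given data lying in a union of linear subspaces, we consider the question of when $\ell_1$ minimization represents a point using only data from that point's subspace. Elhamifar and Vidal gave a sufficient condition in terms of principal angles and singular values. Their proof compares the optimal values of two restricted $\ell_1$ programs and then transfers the comparison to the full program. In this paper, we prove their theorem by projecting the constraint onto the correct subspace. The projection of each data point from another subspace is a combination of correct points with total weight less than one, so a representation that uses such a point cannot be optimal. No auxiliary program, lower bound or duality is needed. We illustrate the argument on an example where its estimate is exact.

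***Index Terms***— Subspace clustering, $\ell_1$ minimization, orthogonal projection, principal angles.

## 1. INTRODUCTION

Subspace clustering is the task of grouping points sampled from several unknown subspaces according to their subspace of origin. Sparse subspace clustering (SSC) [1] expresses each point through the remaining ones with coefficients of least $\ell_1$ norm, and uses these coefficients as similarities. The method relies on the coefficients of points from other subspaces being zero. Elhamifar and Vidal proved this for independent subspaces in [1], and for disjoint subspaces, under a condition on the principal angles, in [2, Theorem 1].

The proofs we know of the latter theorem and its generalizations follow two main routes. The first, taken in [2, 3, 4], has three parts: an upper bound on the cost of representing a vector by data from its own subspace, a lower bound on the cost of representing it by the other data, and a reduction of mixed representations to these two cases. The second route constructs a dual certificate and controls it through the inradius or covering radius of the data [5, 6]. It reaches weaker sufficient conditions, at the price of linear programming duality and convex geometry. Recovery has also been characterized by a nullspace property [7].

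In this paper, we give a proof that keeps only the norm estimate behind the first of the three parts. We apply that estimate to the *projections of the individual data points* from the other subspaces. Projecting the constraint then produces a better feasible point directly, and neither the lower bound nor the reduction is needed.

The closest earlier argument is Tropp's proof that his exact recovery condition suffices for basis pursuit [8]. It applies a pseudoinverse to a competing representation and bounds the result column by column. We adapt this idea from linearly independent atoms to the redundant data of a subspace. The picture of outside points projecting into the symmetrized convex hull of the inside points is also known. Dyer, Sankaranarayanan and Baraniuk [9] use it to interpret both Tropp's condition and their own condition for orthogonal matching pursuit; see also the geometric discussion in [5]. Our contribution is the resulting short proof of the theorem of [2]. It uses none of the cited results.

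## 2. PROBLEM STATEMENT

Let $S_1,\dots,S_n$, $n\ge2$, be linear subspaces of $\mathbb{R}^D$ with dimensions $d_i\ge1$.

**Definition 1** *The subspaces are* disjoint *if $S_i\cap S_j=\{0\}$ whenever $i\neq j$. They are* independent *if $S_1+\dots+S_n$ has dimension $d_1+\dots+d_n$.*

**Definition 2** *The* smallest principal angle *$\theta_{ij}\in[0,\pi/2]$ of the pair $S_i,S_j$ is given by*
$$\cos(\theta_{ij})=\max\{\boldsymbol z^\top\boldsymbol x:\ \boldsymbol z\in S_i,\ \boldsymbol x\in S_j,\ \|\boldsymbol z\|_2=\|\boldsymbol x\|_2=1\}.\tag{1}$$

We follow the notation of [2]. The columns of $\boldsymbol Y_i$ are the data points drawn from $S_i$, and the columns of $\widehat{\boldsymbol Y}_i$ are those drawn from the other subspaces. We call the latter *foreign points* and denote them by $\boldsymbol x_1,\dots,\boldsymbol x_m$. Their largest $\ell_2$ norm is $\Delta_i$. The set $\mathbb W_i$ consists of the $D\times d_i$ submatrices of $\boldsymbol Y_i$ of rank $d_i$. The data need not be normalized.

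For $\boldsymbol y\in S_i$, we study the program
$$\min\ \|\boldsymbol c\|_1+\|\widehat{\boldsymbol c}\|_1\quad\text{subject to}\quad \boldsymbol y=\boldsymbol Y_i\boldsymbol c+\widehat{\boldsymbol Y}_i\widehat{\boldsymbol c}.\tag{2}$$
SSC solves (2) for each data point $\boldsymbol y$, after deleting that point from the columns. Our task is to show that every minimizer has $\widehat{\boldsymbol c}=0$ under the condition of [2],
$$\max_{\breve{\boldsymbol Y}_i\in\mathbb W_i}\sigma_{d_i}(\breve{\boldsymbol Y}_i)>\sqrt{d_i}\,\Delta_i\max_{j\ne i}\cos(\theta_{ij}).\tag{3}$$
Here $\sigma_{d_i}$ is the smallest of the $d_i$ singular values, and the condition presupposes that $\mathbb W_i$ is nonempty.

## 3. RECOVERY BY PROJECTION

In this section, we first show that the projection of a foreign point onto $S_i$ can be represented by $\boldsymbol Y_i$ at cost less than one. The theorem then follows by projecting the constraint in (2).

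Fix an index $i$ satisfying (3), and let $\boldsymbol P$ be the orthogonal projection onto $S_i$. Let $\boldsymbol B\in\mathbb W_i$ attain the maximum in (3), and put $\sigma=\sigma_{d_i}(\boldsymbol B)$.

### 3.1. Cost of a projected data point

If $\boldsymbol x\in S_j$, then (1) gives $\|\boldsymbol P\boldsymbol x\|_2^2=(\boldsymbol P\boldsymbol x)^\top\boldsymbol x\le\cos(\theta_{ij})\|\boldsymbol P\boldsymbol x\|_2\|\boldsymbol x\|_2$, so $\|\boldsymbol P\boldsymbol x\|_2\le\cos(\theta_{ij})\|\boldsymbol x\|_2$.

The columns of $\boldsymbol B$ form a basis of $S_i$, so for each foreign point we can write $\boldsymbol P\boldsymbol x_k=\boldsymbol B\boldsymbol a_k$. Using Cauchy–Schwarz, $\sigma\|\boldsymbol a_k\|_2\le\|\boldsymbol B\boldsymbol a_k\|_2$, the preceding bound and (3), in this order, we get
$$\|\boldsymbol a_k\|_1\le\sqrt{d_i}\,\|\boldsymbol a_k\|_2\le\frac{\sqrt{d_i}}{\sigma}\|\boldsymbol P\boldsymbol x_k\|_2\le\frac{\sqrt{d_i}}{\sigma}\,\Delta_i\max_{j\ne i}\cos(\theta_{ij})<1.\tag{4}$$
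We pad $\boldsymbol a_k$ with zeros for the other columns of $\boldsymbol Y_i$, so that $\boldsymbol P\boldsymbol x_k=\boldsymbol Y_i\boldsymbol a_k$.

### 3.2. The recovery theorem

**Theorem 1 (Elhamifar and Vidal [2])** *If (3) holds for the index $i$, then for every nonzero $\boldsymbol y\in S_i$, every minimizer $(\boldsymbol c,\widehat{\boldsymbol c})$ of (2) satisfies $\widehat{\boldsymbol c}=0$ and $\boldsymbol c\ne0$. In particular, if (3) holds for all $i$, then this conclusion holds in every subspace.*

**Proof.** Apply $\boldsymbol P$ to the constraint in (2). Since $\boldsymbol P$ fixes $\boldsymbol y$ and the columns of $\boldsymbol Y_i$,
$$\boldsymbol y=\boldsymbol Y_i\boldsymbol c',\qquad\text{where}\quad \boldsymbol c'=\boldsymbol c+\sum_k\widehat c_k\,\boldsymbol a_k.\tag{5}$$
Thus $(\boldsymbol c',0)$ is feasible. If $\widehat{\boldsymbol c}\neq0$, then (4) gives
$$\|\boldsymbol c'\|_1\le\|\boldsymbol c\|_1+\sum_k|\widehat c_k|\,\|\boldsymbol a_k\|_1<\|\boldsymbol c\|_1+\|\widehat{\boldsymbol c}\|_1.\tag{6}$$
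Hence a minimizer has $\widehat{\boldsymbol c}=0$, and then $\boldsymbol c\ne0$ because $\boldsymbol y\ne0$. ∎

Minimizers exist, since the objective is a norm and the feasible set is closed and nonempty. Informally, a foreign point costs one unit, while its only useful part, the component in $S_i$, is available from $\boldsymbol Y_i$ for less.

The first two inequalities in (4) are those of [2, eq. (7)], applied to different vectors. Their outcome is Tropp's inequality $\|\boldsymbol B^\dagger\boldsymbol x_k\|_1<1$ for the foreign points, where $\boldsymbol B^\dagger$ is the pseudoinverse. His condition [8] would also require this of the columns of $\boldsymbol Y_i$ outside $\boldsymbol B$, for which it may fail. In (5), the coefficients of those columns are simply left unchanged.

The proof in [2] rests on the fact that the sum $\widehat{\boldsymbol Y}_i\widehat{\boldsymbol c}$ lies in $S_i$, which comes from the exact fit in (2). Our proof never uses this fact, so it also covers inexact fits. For $\boldsymbol y\in S_i$ and an arbitrary pair $(\boldsymbol c,\widehat{\boldsymbol c})$, the vector $\boldsymbol c'$ defined in (5) satisfies
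$$\boldsymbol y-\boldsymbol Y_i\boldsymbol c'=\boldsymbol P\big(\boldsymbol y-\boldsymbol Y_i\boldsymbol c-\widehat{\boldsymbol Y}_i\widehat{\boldsymbol c}\big).\tag{7}$$
Passing to $(\boldsymbol c',0)$ therefore does not increase the $\ell_2$ norm of the residual. By (6), minimizers still have $\widehat{\boldsymbol c}=0$ if the constraint in (2) is replaced by a bound on that norm, or by a penalty on its square. Guarantees for the penalized program have previously been derived by duality [10].

## 4. AN EXTREMAL EXAMPLE

In this section, we check that the estimate (4) cannot be improved. Let $\boldsymbol e_1,\dots,\boldsymbol e_{d+1}$ be the standard basis of $\mathbb R^{d+1}$, let $\rho>0$, and set
$$\boldsymbol Y_1=[\boldsymbol e_1,\dots,\boldsymbol e_d],\qquad \boldsymbol y=\frac{\rho}{d}(\boldsymbol e_1+\dots+\boldsymbol e_d),\qquad \boldsymbol x_\pm=\boldsymbol y\pm\boldsymbol e_{d+1}.$$
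Take $\boldsymbol Y_2=[\boldsymbol x_+]$ and $\boldsymbol Y_3=[\boldsymbol x_-]$, and let $S_i$ be the range of $\boldsymbol Y_i$. These three subspaces are disjoint but not independent.

For $i=2,3$, we have $d_i=1$ and $\sigma=\Delta_i=\|\boldsymbol x_\pm\|_2$, so (3) holds for every $\rho$. For $i=1$, we have $\sigma=1$ and $\boldsymbol P\boldsymbol x_\pm=\boldsymbol y$, so $\Delta_1\cos(\theta_{1j})=\|\boldsymbol y\|_2=\rho/\sqrt d$ for $j=2,3$. Condition (3) then reads $\rho<1$, and the first four quantities in (4) all equal $\rho$.

The feasible points of (2) are
$$\boldsymbol c=\frac{(1-t)\rho}{d}(1,\dots,1)^\top,\qquad\widehat{\boldsymbol c}=\frac t2(1,1)^\top,\qquad t\in\mathbb R,$$
with cost $\rho|1-t|+|t|$. For $\rho<1$, the unique minimizer is $t=0$, as Theorem 1 predicts. For $\rho=1$, every $t\in[0,1]$ is optimal. For $\rho>1$, the unique minimizer is $t=1$, which uses only foreign points. Thus, for every $d$, the factor $\sqrt d$ in (3) cannot be reduced, and the inequality must be strict.
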